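\documentclass{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\addtokomafont{disposition}{\rmfamily}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\operatorname{cl}_\tau}
\newcommand{\cor}{\operatorname{cor}}
\newcommand{\conv}{\operatorname{conv}}

\begin{document}

\title{A Short Proof of the Nonlinear Strict Cone Separation Theorem in Real Locally Convex Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}\textbf{Abstract}\end{center}
\begin{abstract}
G\"unther, Khazayel and Tammer characterized the strict separation of two possibly nonconvex cones by a Bishop-Phelps type function in terms of the closed convex hulls of their bases. We give a shorter proof of this theorem in its full generality. The second of the two cases in its converse part turns out to be contained in the first, so that the longer of the two original arguments can be omitted, together with its convexity assumption. Apart from elementary facts on compactness, the proof only uses that a sublinear function has a linear minorant. We also shorten the proof of the corresponding proper separation theorem.
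\end{abstract}

\begin{flushleft}
\textbf{Keywords:} Cone separation, nonconvex cone, normlike-base, augmented dual cone, Bishop-Phelps cone, Mazur-Orlicz theorem

\medskip
\textbf{Mathematics subject classifications (MSC 2010):} 46A22, 49J27, 90C48
\end{flushleft}

\section{Introduction}

Many arguments in convex analysis and optimization come down to placing a hyperplane between two convex sets. Once convexity is given up, such a hyperplane need not exist, even for two closed cones in the plane that meet only at the origin. This raises the following question: Which pairs of cones can be separated by the zero level set of a simple nonlinear function?

The separation of cones by a third cone was studied by Henig \cite{Henig} and Nieuwenhuis \cite{Nieuwenhuis}; for general nonconvex sets, see Gerth and Weidner \cite{GerthWeidner}. Working in reflexive Banach spaces, Kasimbeyli \cite[Th. 4.3]{Kasimbeyli} separated cones by the sum of a continuous linear function and a multiple of the norm, a type of function that originates with Bishop and Phelps \cite{BP}. G\"unther, Khazayel and Tammer \cite{GKT} carried this approach over to a real (topological) linear space $E$ with a seminorm $\psi$, using the functions
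\begin{equation}\label{eq:phi}
\varphi_{x^*,\alpha}(x) := x^*(x) + \alpha\psi(x) \quad \mbox{for all } x \in E,
\end{equation}
where $x^*$ is linear and $\alpha \geq 0$. Their main strict cone separation theorem \cite[Th. 5.13]{GKT} concerns two cones $K$ and $A$ in a locally convex space, with bases $B_K$ and $B_A$ on the unit sphere of $\psi$. Under suitable compactness assumptions, it states that a function \eqref{eq:phi} with $x^*$ continuous and $\alpha > 0$ strictly separates $-K$ from $A$ if and only if the closed convex hulls of $-B_K$ and $B_A \cup \{0\}$ are disjoint.

Related results in normed spaces are due to Garc\'ia-Casta\~no, Melguizo-Padial and Parzanese \cite{GMP}, to G\"unther, Khazayel and Tammer \cite{GKTnormed}, and to Garc\'ia-Casta\~no et al.\ \cite{GGMT}. Like \cite{GKT}, the last two works take the strict linear separation theorem as their starting point. Variants in locally convex spaces and applications to scalarization are given by G\"unther et al.\ \cite{GKST}, while Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM} separate by finite unions of Bishop-Phelps cones.

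\medskip

In this paper, we simplify the proof of \cite[Th. 5.13]{GKT}. The original proof consists of three arguments: one for the existence of a separating function \cite[Th. 5.9]{GKT}, and one for each of two alternative hypotheses in the converse \cite[Th. 5.12]{GKT}. Our proof differs from it as follows:
\begin{itemize}
\item[(i)] \textbf{The converse needs only one argument.} The second hypothesis forces $B_K$ to be compact, which is the first hypothesis. The convexity of $K$, on which the original treatment of the second case relies, plays no role.
\item[(ii)] \textbf{The seminorm is eliminated once.} All requirements on $(x^*,\alpha)$ together amount to one double inequality for $x^*$ (Lemma \ref{lem:bases}), which serves both directions.
\item[(iii)] \textbf{No separation theorem is quoted.} We obtain $x^*$ as a linear minorant of one explicit sublinear function.
\end{itemize}
The main saving is (i), which we have not seen elsewhere. The closest idea known to us is the use of the weak closure of the norm-base in \cite[Sec. 3]{GKTnormed}. The ingredients of (ii) and (iii) are not new. Reading off $\alpha$ from the level of a hyperplane between the bases is the idea of \cite{Kasimbeyli} and \cite{GKT}, and the sublinear function comes from Pt\'ak's proof \cite{Ptak} of the theorem of Mazur and Orlicz \cite{MazurOrlicz}.

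\medskip

Section \ref{sec:prelim} fixes the notation and proves the lemma on linear minorants. Section \ref{sec:functions} expresses strict cone separation in terms of bases. Section \ref{sec:main} treats proper separation, as a by-product, and then strict separation; Section \ref{sec:conclusions} concludes. The whole proof of the main theorem consists of Lemma \ref{lem:minorant}, Lemma \ref{lem:bases} and the proof of Theorem \ref{th:strict}. No result of \cite{GKT} is used.

\section{Preliminaries}\label{sec:prelim}

\subsection{Topological Linear Spaces and Sublinear Functions}

We write $\R_+ := [0,\infty)$ and $\mathbb{P} := (0,\infty)$. The letter $E$ stands for a real linear space and $E'$ for its algebraic dual. A set $\Omega \subseteq E$ has the convex hull $\conv(\Omega)$ and the core (algebraic interior) $\cor\Omega$. If $E$ carries a linear topology $\tau$, then $E^*$ is the topological dual, and $\cl\Omega$ and $\operatorname{int}_\tau\Omega$ are the closure and the interior of $\Omega$. We do not require $\tau$ to be Hausdorff. If $\tau$ is locally convex, then the sets $\{x \in E \mid p(x) < 1\}$, with $p$ a $\tau$-continuous seminorm, form a neighbourhood base at $0$.

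We use the Hahn-Banach theorem in the following basic form (see Rudin \cite[Th. 3.2]{Rudin}, applied to the subspace $\{0\}$): \emph{For every sublinear function $q: E \to \R$ there is $x' \in E'$ with $x' \leq q$.}

The next lemma is a special case of the Mazur-Orlicz theorem \cite{MazurOrlicz}. The proof follows Pt\'ak \cite{Ptak} (see also Simons \cite[Sec. 1]{Simons}).

\begin{lemma}\label{lem:minorant}
Assume that $p: E \to \R$ is sublinear, $D \subseteq E$ is nonempty and convex, and $p \geq 1$ on $D$. Then, there is $x' \in E'$ with $x' \leq p$ on $E$ and $x' \geq 1$ on $D$.
\end{lemma}

\begin{proof}
Define
$$
q(x) := \inf\{p(x+td) - t \mid t > 0,\ d \in D\} \quad \mbox{for all } x \in E.
$$
From $t \leq p(td) \leq p(x+td) + p(-x)$ we get $q(x) \geq -p(-x)$, and letting $t \downarrow 0$ gives $q(x) \leq p(x)$. The function $q$ is positively homogeneous (rescale $t$) and subadditive (since $t_1d_1 + t_2d_2 \in (t_1+t_2)D$). Take $x' \in E'$ with $x' \leq q$. Then $x' \leq p$, and the choice $t = 1$ shows that $-x'(d) \leq q(-d) \leq -1$ for all $d \in D$.
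\end{proof}

\subsection{Cones and Normlike-Bases}

We follow the terminology of \cite{GKT}. A set $K \subseteq E$ with $0 \in K = \R_+ \cdot K$ is a cone. It is nontrivial if it differs from $\{0\}$ and $E$, and pointed if $K \cap (-K) = \{0\}$. Fix a seminorm $\psi: E \to \R$, which need not be continuous. If $K$ is a nontrivial cone and $\psi > 0$ on $K \setminus \{0\}$, then
$$
B_K := \{x \in K \mid \psi(x) = 1\}
$$
is the normlike-base of $K$. In this case, $K \setminus \{0\} = \mathbb{P} \cdot B_K$ and $B_{-K} = -B_K$.

From now on, $K, A \subseteq E$ are nontrivial cones that have normlike-bases, and
$$
S_{-K} := \conv(-B_K), \qquad S_A^0 := \conv(B_A \cup \{0\}).
$$

\section{Separating Functions and Augmented Dual Cones}\label{sec:functions}

Let $(E,\tau)$ be a real topological linear space. Strict separation is formulated in \cite{GKT} by means of the set
$$
K_\tau^{a\#} := \{(x^*,\alpha) \in E^* \times \R_+ \mid \forall\, y \in K \setminus \{0\}:\ x^*(y) - \alpha\psi(y) > 0\},
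$$
a subset of the augmented dual cone of $K$, and of the two conditions
\begin{align}
\varphi_{x^*,\alpha}(a) &\geq 0 \geq \varphi_{x^*,\alpha}(k) \quad \mbox{for all } a \in A \mbox{ and } k \in -K, \label{eq:weak}\\
\varphi_{x^*,\alpha}(a) &> 0 > \varphi_{x^*,\alpha}(k) \quad \mbox{for all } a \in A \setminus \{0\} \mbox{ and } k \in -K \setminus \{0\}. \label{eq:strict}
\end{align}
The definition of $K_\tau^{a\#}$ in \cite{GKT} also asks for $x^* > 0$ on $K \setminus \{0\}$, which is automatic because $\alpha\psi \geq 0$. The following lemma merges all these requirements (compare \cite[Rem. 3.2]{GKT}).

\begin{lemma}\label{lem:bases}
A pair $(x^*,\alpha) \in E^* \times \R$ belongs to $K_\tau^{a\#} \cap (E^* \times \mathbb{P})$ and satisfies \eqref{eq:weak} and \eqref{eq:strict} if and only if
\begin{equation}\label{eq:bases}
x^*(k) < -\alpha < x^*(a) \quad \mbox{for all } k \in -B_K \mbox{ and } a \in B_A \cup \{0\}.
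\end{equation}
\end{lemma}

\begin{proof}
For $a = 0$, the right inequality in \eqref{eq:bases} says that $\alpha > 0$. The rest of \eqref{eq:bases} is equivalent to \eqref{eq:strict}, because $\varphi_{x^*,\alpha}$ is positively homogeneous and equals $x^* + \alpha$ on $B_A \cup (-B_K)$. Finally, for $\alpha > 0$, condition \eqref{eq:strict} implies both \eqref{eq:weak} and $(x^*,\alpha) \in K_\tau^{a\#}$, since $\varphi_{x^*,\alpha}(0) = 0$ and $x^*(y) - \alpha\psi(y) = -\varphi_{x^*,\alpha}(-y)$.
\end{proof}

\section{Cone Separation Theorems}\label{sec:main}

The two parts of this section are independent of each other.

\subsection{Proper Cone Separation}

We begin with the result of \cite[Th. 5.3, 5.4]{GKT}. Recall two elementary facts on a convex set $\Omega \subseteq E$ (see Holmes \cite{Holmes}). If $0 \in \cor\Omega$, then the Minkowski functional $p$ of $\Omega$ is sublinear, $p \leq 1$ on $\Omega$, and $\{x \in E \mid p(x) < 1\} = \cor\Omega$. If $\operatorname{int}_\tau\Omega \neq \emptyset$ for a linear topology $\tau$, then $\operatorname{int}_\tau\Omega = \cor\Omega$.

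\begin{theorem}\label{th:proper}
Assume that $\cor S_{-K}$ is nonempty and does not meet $S_A^0$. Then, there are $x' \in E' \setminus \{0\}$ and $\alpha \geq 0$ such that $\varphi := \varphi_{x',\alpha}$ satisfies
$$
\varphi \geq 0 \mbox{ on } A, \qquad \varphi \leq 0 \mbox{ on } {-K}, \qquad \varphi < 0 \mbox{ on } \cor(-K).
$$
If $\operatorname{int}_\tau S_{-K} \neq \emptyset$ for a linear topology $\tau$ on $E$, then $x'$ is $\tau$-continuous.
\end{theorem}

\begin{proof}
Fix $k_0 \in \cor S_{-K}$, and let $p$ be the Minkowski functional of $S_{-K} - k_0$. Since $p \geq 1$ on $S_A^0 - k_0$, Lemma \ref{lem:minorant} gives $x' \in E'$, necessarily nonzero, with
$$
x'(k - k_0) \leq 1 \leq x'(a - k_0) \quad \mbox{for all } k \in S_{-K} \mbox{ and } a \in S_A^0.
$$
For $\alpha := -1 - x'(k_0)$, this reads $x'(k) \leq -\alpha \leq x'(a)$. Taking $a = 0$ shows that $\alpha \geq 0$, and positive homogeneity yields $\varphi \geq 0$ on $A$ and $\varphi \leq 0$ on $-K$. As $\psi \leq 1$ on $S_{-K}$, we have $\varphi(k_0) \leq -1$. Given $k \in \cor(-K)$, choose $\varepsilon > 0$ with $k - \varepsilon k_0 \in -K$. Then
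\begin{equation}\label{eq:core}
\varphi(k) \leq \varphi(k - \varepsilon k_0) + \varepsilon\varphi(k_0) \leq -\varepsilon < 0.
\end{equation}
Finally, $x'$ is bounded above on $S_{-K}$, hence continuous if this set has an interior point.
\end{proof}

\begin{remark}
If $\cor K \neq \emptyset$, as assumed in \cite{GKT}, then the two inequalities on $-K$ give the membership $(x',\alpha) \in K^{a\circ}$ stated there. The original proof obtains the strict inequality from the inclusion $\cor(-K) \subseteq \mathbb{P} \cdot \cor S_{-K}$, which takes a second separation theorem and a lemma on dual cones \cite[Lem. 2.15, 2.8]{GKT}. The usual convexity estimate \eqref{eq:core} replaces these steps (compare \cite[Rem. 3.4]{GKT}).
\end{remark}

\subsection{Strict Cone Separation}

We now come to the main theorem. It is \cite[Th. 5.13]{GKT} without the assumptions that $K$ is pointed and, in (b), convex.

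\begin{theorem}\label{th:strict}
Assume that $(E,\tau)$ is a real locally convex space, $\psi$ is a seminorm on $E$, and the nontrivial cones $K, A \subseteq E$ have normlike-bases $B_K$ and $B_A$. Then, the assertions
\begin{itemize}
\item[$1^\circ$] $(\cl S_A^0) \cap (\cl S_{-K}) = \emptyset$,
\item[$2^\circ$] some pair $(x^*,\alpha) \in K_\tau^{a\#} \cap (E^* \times \mathbb{P})$ satisfies \eqref{eq:weak} and \eqref{eq:strict}
\end{itemize}
are related as follows:
\begin{itemize}
\item[(a)] If $\cl S_{-K}$ or $\cl S_A^0$ is $\tau$-compact, then $1^\circ \Longrightarrow 2^\circ$.
\item[(b)] If $B_K$ is $\tau$-compact, then $2^\circ \Longrightarrow 1^\circ$. This applies, in particular, whenever $\cl S_{-K}$ is $\tau$-compact, $\psi$ is $\tau$-continuous and $K$ is $\tau$-closed.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:bases}, assertion $2^\circ$ means that \eqref{eq:bases} holds for some $(x^*,\alpha) \in E^* \times \R$.

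(a) The convex set $D := \cl S_A^0 - \cl S_{-K}$ is closed, being the sum of a closed set and a compact set, and $0 \notin D$ by $1^\circ$. Hence, $p \geq 1$ on $D$ for some continuous seminorm $p$. Lemma \ref{lem:minorant} gives a linear function $x^* \leq p$ with
$$
x^*(k) + 1 \leq x^*(a) \quad \mbox{for all } k \in S_{-K} \mbox{ and } a \in S_A^0.
$$
It is continuous since $|x^*| \leq p$, and \eqref{eq:bases} holds for $-\alpha := \frac12 + \sup_{k \in S_{-K}} x^*(k)$.

(b) Let $(x^*,\alpha)$ satisfy \eqref{eq:bases}. On the compact set $-B_K$, the function $x^*$ attains a maximum $m < -\alpha$. The closed convex sets $\{x \in E \mid x^*(x) \leq m\}$ and $\{x \in E \mid x^*(x) \geq -\alpha\}$ are disjoint and contain $-B_K$ and $B_A \cup \{0\}$, respectively. This proves $1^\circ$. Under the three conditions listed in (b), the set
\begin{equation}\label{eq:closed}
-B_K = (-K) \cap \psi^{-1}(\{1\})
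\end{equation}
is a closed subset of the compact set $\cl S_{-K}$, and so $B_K$ is compact.
\end{proof}

\begin{remark}\label{rem:comparison}
For the second case of (b), the proof in \cite{GKT} uses the convexity of $K$ to show that $\cl S_{-K} \subseteq -K \setminus \{0\}$. It then maximizes the nonlinear function $\varphi_{x^*,\alpha}$ over $\cl S_{-K}$, restricts the resulting bound to $-B_K$, and extends a linear bound back to $\cl S_{-K}$. Formula \eqref{eq:closed} makes all of this unnecessary. Since our proof of (b) only needs $x^*(k) < -\alpha \leq x^*(a)$, it also covers \cite[Th. 5.12]{GKT}, where $\alpha = 0$ and equality on $A$ are allowed.

If the strict linear separation theorem is quoted, as in \cite{GKT}, then Lemma \ref{lem:minorant} can be dropped as well, and (a) reduces to choosing $-\alpha$ in the gap between the two hulls.
\end{remark}

\begin{remark}\label{rem:linear}
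Some form of the Hahn-Banach theorem has to enter (a), because (a) contains the strict linear separation theorem. Indeed, let $P$ and $Q$ be disjoint, nonempty, closed, convex sets in a locally convex space $X$, with $Q$ compact. On $E := X \times \R$, take
$$
\psi(x,t) := |t|, \qquad A := \R_+ \cdot (P \times \{1\}), \qquad -K := \R_+ \cdot (Q \times \{1\}).
$$
Then $\cl S_{-K} = Q \times \{1\}$, while the closure of $S_A^0 = [0,1] \cdot (P \times \{1\})$ meets $X \times \{1\}$ only in $P \times \{1\}$. Thus $1^\circ$ holds, and \eqref{eq:bases} gives $\max_{x \in Q} x^*(x,0) < \inf_{x \in P} x^*(x,0)$.
\end{remark}

In contrast to convexity, none of the three remaining conditions in the second case of (b) can be omitted.

\begin{example}\label{ex:sharp}
Let $H$ be a real Hilbert space and $E := \R \times H$, with the norm $\psi(t,x) := (t^2 + \|x\|^2)^{1/2}$. For $x^*(t,x) := -\sqrt{2}\,t$, the number $\varphi_{x^*,1}(t,x)$ has the same sign as $\|x\| - t$. Hence, $2^\circ$ holds as soon as $t > \|x\|$ on $-K \setminus \{0\}$ and $t < \|x\|$ on $A \setminus \{0\}$. This is so in both situations below, and $K$ is pointed and convex in both.

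\emph{Closedness of $K$.} Take $H := \R$, $-K := \{(t,x) \mid t > |x|\} \cup \{0\}$ and $A := \{(t,x) \mid t < |x|\} \cup \{0\}$. In the Euclidean topology, $\psi$ is continuous and $\cl S_{-K}$ is compact. However, $(1,1)/\sqrt{2}$ lies in the closures of both $-B_K$ and $B_A$, so $1^\circ$ fails.

\emph{Continuity of $\psi$ and compactness of $\cl S_{-K}$.} Take $H := \ell_2$ with the unit vectors $e_n$, put $c_n := 1 + 1/n$, and define
$$
-K := \{(t,x) \mid t \geq \|(c_nx_n)_{n \geq 1}\|\}, \qquad A := \R_+ \cdot \{(1, c_ne_n) \mid n \geq 1\}.
$$
After normalization, the points $(1, c_n^{-1}e_n) \in -K$ and $(1, c_ne_n) \in A$ converge weakly to $(1/\sqrt{2}, 0)$. Convex sets have the same closure in the weak and in the norm topology, so $1^\circ$ fails in both topologies, although $K$ is closed in both. In the weak topology, $\cl S_{-K}$ is compact, and only the continuity of $\psi$ is missing. In the norm topology, $\psi$ is continuous, and only the compactness is missing.
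\end{example}

\section{Conclusions}\label{sec:conclusions}

The strict cone separation theorem of G\"unther, Khazayel and Tammer follows from one linear minorant in the direct part and one attained maximum in the converse. The second hypothesis of the converse is merely a sufficient condition for the compactness of the base. It does not need convexity, and Example \ref{ex:sharp} shows that its other three conditions cannot be removed. By Remark \ref{rem:linear}, what remains of the direct part is equivalent to strict linear separation.

\end{document}
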